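\documentclass[11pt,a4paper]{article}
\usepackage[a4paper, total={5.8in, 9in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}{Claim}

\newcommand{\cc}{\textsc{Correlation Clustering}}
\newcommand{\ug}{\textsc{Unique Games}}
\newcommand{\sse}{\textsc{Small-Set Expansion}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SDP}{\mathbf{SDP}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Near}{\mathrm{Near}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

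\begin{document}
\title{Correlation Clustering with Heavy Positive Edges,\\ Unique Games and Small-Set Expansion\\ via Low-Dimensional Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \cc, every pair of $n$ vertices is labeled $+$ or $-$, and we look for a partition that minimizes the weight of the $+$edges it cuts plus the weight of the $-$edges it does not cut. With unit weights, strong relaxations have led to ratios below the integrality gap of the standard LP. If the $-$edges have weight $1$ and the $+$edges may have any weight of at least $1$, that gap is $\Theta(\log n)$, and so is the best known ratio. The same ratio $O(\log n)$ is the best known for minimizing the number of violated constraints in \ug{} with alphabets of polynomial size, and for \sse{} and balanced partitioning when the sets are polynomially small.

In this paper, we give randomized polynomial-time algorithms with ratio
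\[
O\big((\log n)^{3/4}(\log\log n)^{1/4}\big)
\]
for all four problems. For the last two, the size bound may be exceeded by a factor $1+\eps$, for any fixed $\eps>0$. For a unique game with an alphabet of polynomial size and value $1-\xi$, we also find a labeling of value $1-O(\sqrt{\xi}\,(\log n\log\log n)^{1/4})$, where earlier algorithms give $1-O(\sqrt{\xi\log n})$.

The main tool is a \emph{low-dimensional decomposition}: a set of $m$ points in the Euclidean unit ball can be cut into pieces that lie near subspaces of dimension $(\log m)^{O(K)}$, at a cost of $O(1+\sqrt{\log m/K})$ per unit of edge length. We construct it by descending on a potential that combines energy and entropy.
\end{abstract}

\section{Introduction}

Many clustering tasks come with pairwise evidence about which items belong together. \cc, due to Bansal, Blum, and Chawla~\cite{BBC04}, is the standard way to turn such evidence into an optimization problem. The input is a complete graph $G=(V,E)$ on $n$ vertices whose edges carry a sign and a weight. A partition of $V$ pays for each $+$edge that it cuts and for each $-$edge that it leaves inside a cluster.

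When all weights are $1$, the standard linear program (LP) has an integrality gap of at least $2$~\cite{CGW05}. Cohen-Addad, Lee, and Newman~\cite{CLN22} were the first to get below that value, by rounding the Sherali-Adams hierarchy. Their work led to the cluster LP and to a sequence of better ratios~\cite{CLLN23,CCL24,GS26,Bey27}. When the weights are arbitrary, the problem is equivalent to \textsc{Multicut} and has an $O(\log n)$-approximation~\cite{CGW05,DEFI06}.

Between these extremes lies the case where a recorded similarity can be much stronger evidence than the absence of one: the $-$edges have weight $1$ and the $+$edges have arbitrary weights of at least $1$. We say that such an instance has \emph{heavy $+$edges}. This case contains the \textsc{LambdaCC} objective of Veldt, Gleich, and Wirth~\cite{VGW18} for all $\lambda\le 1/2$. If the largest weight is $W$, the standard LP gives a ratio of $O(\min\{\log W,\log n\})$, and its gap can be $\Omega(\log n)$~\cite{JKMM20,GVW18}. We ask the question that~\cite{CLN22} answered for unit weights: can a stronger relaxation beat the gap of the standard LP in polynomial time?

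We show that it can, by a power of $\log n$. For $m\ge16$, let
\[
\beta(m):=(\ln m\,\ln\ln m)^{1/4},\qquad
D(m):=\sqrt{\ln m}\cdot\beta(m)=(\ln m)^{3/4}(\ln\ln m)^{1/4}.
\]

\begin{theorem}\label{thm:cc}
There is a randomized polynomial-time $O(D(n))$-approximation algorithm for \cc{} on complete graphs in which every $-$edge has weight $1$ and every $+$edge has weight at least $1$.
\end{theorem}

The obstacle that we remove is common to several basic problems. In \ug, each edge $uv$ of a weighted graph carries a permutation $\sigma_{uv}$ of $[q]$. We must label the vertices, and the edge is satisfied if $\sigma_{uv}$ maps the label of $u$ to the label of $v$. Suppose that the best labeling violates a $\xi$ fraction of the weight. Known polynomial-time algorithms violate a fraction $O(\xi\log n)$~\cite{GT06}, $O(\xi\sqrt{\log n\log q})$~\cite{CMM06b}, $O(\sqrt{\xi\log n})$~\cite{Tre08}, or $O(\sqrt{\xi\log q})$~\cite{CMM06a}. For $q=n^{\Theta(1)}$, none of these bounds says anything once $\xi\gg1/\log n$.

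\begin{theorem}\label{thm:ug}
Given a unique game with $n$ vertices and alphabet size $q$ whose best labeling violates a $\xi$ fraction of the weight, a randomized algorithm running in time polynomial in the input size finds a labeling that violates, in expectation, a fraction
\[
O\Big(\min\big\{\xi\cdot D(nq),\ \sqrt{\xi}\cdot\beta(nq)\big\}\Big).
\]
\end{theorem}

Thus, for $q\le n^{O(1)}$, almost all constraints can be satisfied in polynomial time whenever $\xi=o(1/\sqrt{\log n\log\log n})$.

For a weighted graph and $S\subseteq V$, let $w(\partial S)$ be the weight of the edges leaving $S$. Consider finding a set of at most $k$ vertices with small expansion $w(\partial S)/|S|$, or a cheap partition into such sets. The known ratios are $O(\log n)$~\cite{Rac08,ENRS99} and $O(\sqrt{\log n\log(n/k)})$~\cite{BFK11,KNS09}, where all but the first allow a constant-factor violation of the size bound. For $k\le n^{1-\Omega(1)}$ the second ratio is no better than the first.

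\begin{theorem}\label{thm:sse}
Fix $\eps\in(0,1)$. Given a weighted graph and $1\le k\le n/2$, randomized polynomial-time algorithms find:
\begin{enumerate}
\item with high probability, a nonempty set of at most $(1+\eps)k$ vertices whose expansion is at most $O_\eps(D(n))$ times the least expansion of a nonempty set of at most $k$ vertices;
\item a partition into parts of at most $(1+\eps)k$ vertices whose expected cut weight is at most $O_\eps(D(n))$ times that of the best partition into parts of at most $k$ vertices.
\end{enumerate}
\end{theorem}

To our knowledge, these are the first polynomial-time $o(\log n)$ ratios for the four problems that hold for all $W$, all $q\le n^{O(1)}$, and all $k$. We do not improve the ratio for unit weights, nor the $O(\log n)$ ratio for arbitrary weights and \textsc{Multicut}.

All of our algorithms round a semidefinite program (SDP) with triangle inequalities. The usual rounding~\cite{CMM06b} loses one factor $\sqrt{\log n}$ to pass from squared Euclidean distances to Euclidean ones. It loses a second such factor because a Gaussian threshold has to keep polynomially many orthogonal vectors apart. We reduce the second loss with the following two ideas.

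\begin{itemize}
\item We first cut the vectors into pieces that are \emph{nearly low-dimensional} (Theorem~\ref{thm:dec}). This is cheaper than cutting them into pieces of small diameter: for $m$ vectors, allowing dimension $N=(\log m)^{O(K)}$ saves a factor $\sqrt K$. The correlated rounding in~\cite{CLN22} uses entropy to bound how long one can keep conditioning an LP solution. We use entropy to bound how long one can keep reweighting the \emph{vertices}. If the heat flow of the reweighted graph mixes slowly, it yields a new reweighting of smaller potential. If it mixes quickly, the reweighted vectors are close to a small subspace. See Section~\ref{sec:dec}.

\item A piece near an $N$-dimensional subspace contains only $O(N)$ orthogonal vectors, so a Gaussian threshold of $O(\sqrt{\log N})$ is enough inside it. The two steps together cost $\sqrt{\log m/K}+\sqrt{K\log\log m}$, which is $O(\beta(m))$ for the best $K$. To apply this to all four problems, we measure how spread out a set of vectors is by an \emph{operator norm}, and not by the number of vectors in a ball. See Sections~\ref{sec:algo} and~\ref{sec:analysis}.
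\end{itemize}

\subsection{Further Related Work}

The closest precursor of our decomposition is that of Arora, Barak, and Steurer~\cite{ABS10}. They use random walks to cut a graph into pieces with at most $n^{\gamma}$ large eigenvalues, and then solve each piece in subexponential time. Related arguments appear in~\cite{KL12,OT12,HST20}. We take from~\cite{ABS10} the idea that a slowly mixing walk exhibits a small set with a small boundary. The difference is that we reweight softly and cut only once for each piece, so the losses of the intermediate steps do not pile up. Our potential is the functional in the log-Sobolev inequality, and the link between that inequality and mixing is classical~\cite{DS96}. The identity~\eqref{eq:ims} is the discrete form of the IMS localization formula~\cite{Sim83}. Partitions of Euclidean point sets into pieces of small \emph{diameter} were studied in~\cite{CCG98}.

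The Gaussian threshold step, and the way its output is used in Section~\ref{sec:apps}, follow the orthogonal separators of Chlamt\'a\v{c}, Makarychev, and Makarychev~\cite{CMM06b} and their use by Bansal et al.~\cite{BFK11}. Lemma~\ref{lem:smooth} is a form of the structure theorem of Arora, Rao, and Vazirani~\cite{ARV09,Lee05}, and its bound is not new. Our proof of it uses a penalized Gaussian maximum, in the spirit of the extension theorem of Johnson and Lindenstrauss~\cite{JL84} and of the exposition in~\cite{BS16}. Treating nearly perfect clusters separately, as we do in Section~\ref{sec:finish}, is familiar from preclustering~\cite{CLLN23}.

Two known SDP gaps may seem to conflict with our results. The gap $\Omega(\log n)$ for \textsc{Multicut}~\cite{ACMM05} concerns arbitrary demand pairs, which we do not handle. The gap $\Omega(\log(n/k))$ for balanced partitioning~\cite{KNS09} concerns weaker spreading constraints than ours; see Remark~\ref{rem:spread}.

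Constant factors are known for other restricted weights, such as pseudometric weights~\cite{FLL26}. On the hardness side, a proof of the Unique Games Conjecture has recently been announced~\cite{OAI26}. It concerns constant $\xi$, while Theorem~\ref{thm:ug} concerns $\xi$ tending to $0$ with $n$.

\section{Preliminaries}

Let $E=E^+\cup E^-$, and let $w_{uv}\ge1$ be the weight of $uv\in E^+$. The standard LP minimizes
\begin{equation}\label{eq:obj}
\sum_{uv\in E^+}w_{uv}x_{uv}+\sum_{uv\in E^-}(1-x_{uv})
\end{equation}
over all pseudometrics $x$ on $V$ with values in $[0,1]$.

To see that its gap is $\Omega(\log n)$, let $E^+$ be a constant-degree expander with all weights equal to $n$. Choose $h=\Theta(\log n)$ so that balls of radius $h$ have at most $\sqrt n$ vertices, and let $x$ be the graph distance divided by $h$ and truncated at $1$. Its value is $O(n^2/\log n)$. A clustering either has a cluster with more than $n/2$ vertices or cuts $\Omega(n)$ $+$edges, and in both cases it pays $\Omega(n^2)$.

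\subsection{Strengthened relaxation}\label{sec:sdp}

We add the requirement that $y_{uv}:=1-x_{uv}$ is a Gram matrix. That is, we minimize~\eqref{eq:obj} over unit vectors $(\bar u)_{u\in V}$ such that
\begin{equation}\label{eq:sdp}
y_{uv}=\ip{\bar u}{\bar v}\ge0,\qquad x=1-y\ \text{ satisfies the triangle inequality.}
\end{equation}
Any clustering gives a solution, by assigning a basis vector to each cluster. We write $\SDP$ for the optimal value of the relaxation under discussion.

The other problems need vectors of different lengths. An \emph{$\ell_2^2$ family} is a collection $(\bar u)_{u\in X}$ of vectors of norm at most $1$ such that squared distances satisfy the triangle inequality on these vectors together with the origin. A solution of~\eqref{eq:sdp} is such a family. We write
\[
p_u:=\|\bar u\|^2,\qquad \Delta_{uv}:=\|\bar u-\bar v\|^2,\qquad
\hat u:=\bar u/\|\bar u\|\quad(\text{if }p_u>0).
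\]
The triangle inequalities that involve the origin say that $|p_u-p_v|\le\Delta_{uv}\le p_u+p_v$, or equivalently that $0\le\ip{\bar u}{\bar v}\le\min(p_u,p_v)$.

\begin{lemma}\label{lem:jaccard}
On the nonzero vectors of an $\ell_2^2$ family, $d_{uv}:=2\Delta_{uv}/(p_u+p_v+\Delta_{uv})$ is a pseudometric. It satisfies $\|\hat u-\hat v\|^2\le2d_{uv}$ and $\max(p_u,p_v)\,d_{uv}\le\Delta_{uv}$.
\end{lemma}

\begin{proof}
This is the classical Steinhaus transform. For three points $u,s,v$, let $Q=\Delta_{us}+\Delta_{sv}\ge\Delta_{uv}$. Then $d_{uv}\le2Q/(p_u+p_v+Q)$. This denominator is at least $p_u+p_s+\Delta_{us}$ and at least $p_s+p_v+\Delta_{sv}$, so $d_{uv}\le d_{us}+d_{sv}$.

Next, let $M=(p_u+p_v+\Delta_{uv})/2\ge\max(p_u,p_v)$. Then $d_{uv}=\Delta_{uv}/M$, which gives the last inequality. Also $d_{uv}=1-\ip{\bar u}{\bar v}/M\ge1-\ip{\hat u}{\hat v}=\|\hat u-\hat v\|^2/2$.
\end{proof}

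For $a:X\to\R_{\ge0}$, write $a(S)=\sum_{u\in S}a_u$ and define
\[
\|a\|_*:=\Big\|\sum_{u:\,p_u>0}a_u\,\hat u\hat u^{\top}\Big\|_{\mathrm{op}}.
\]
This is also the largest eigenvalue of the matrix $(\sqrt{a_ua_v}\ip{\hat u}{\hat v})_{u,v}$. In an integral solution it is the largest $a$-mass of a cluster.

Throughout, $m\ge16$ is an upper bound on $|X|$, and sums over $uv$ are over unordered pairs. As usual, we describe the algorithms over the reals and suppress the exponentially small errors of solving convex programs and computing eigenvectors. Running times of the sampling loops are in expectation.

\section{Algorithm}\label{sec:algo}

\subsection{Rounding Algorithm}

All of our algorithms repeatedly draw a random set $S\subseteq X$ from one distribution. It is built from two ingredients. The first moves the vectors slightly so that their distances become linear in $d$. It is proved in Section~\ref{sec:smooth}.

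\begin{lemma}\label{lem:smooth}
Let $(\hat u)_{u\in X}$ be unit vectors and let $d$ be a pseudometric with $\|\hat u-\hat v\|^2\le2d_{uv}$. For $\delta\in(0,1]$, one can find in polynomial time unit vectors $z_u$ with
\[
\|z_u-\hat u\|\le\delta,\qquad \|z_u-z_v\|\le O\big(\sqrt{\ln m}/\delta\big)\,d_{uv}\qquad\text{for all }u,v\in X.
\]
\end{lemma}

The second is our main technical result. It is proved in Section~\ref{sec:dec}.

\begin{theorem}[Low-dimensional decomposition]\label{thm:dec}
Let $(z_u)_{u\in X}$ be vectors in the Euclidean unit ball, let $w_{uv}\ge0$ be weights, and let $\delta\in(0,1]$ and $1\le K\le\ln m$. A deterministic polynomial-time algorithm finds a partition $\calP$ of $X$ with the following properties.
\begin{enumerate}
\item The pairs separated by $\calP$ have total weight at most
\[
4\Big(\sqrt{\frac{2\ln m}{K}}+\frac1\delta\Big)\sum_{uv}w_{uv}\|z_u-z_v\|.
\]
\item For each part $C$ there is a linear subspace $U$ of dimension at most $N=(\ln m)^{O(K/\delta^2)}$ such that $\dist(z_u,U)\le\delta$ for all $u\in C$.
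\end{enumerate}
\end{theorem}

Algorithm~\ref{alg} combines the two. Its output always lies in one part of $\calP$, and this is what lets us use a low threshold $t$.

\begin{algorithm}[ht]
\caption{The procedure \texttt{Sample}, with parameter $\eps\in(0,1/2]$.}\label{alg}
\textbf{Input:} an $\ell_2^2$ family $(\bar u)_{u\in X}$ and weights $w_{uv}\ge0$\;
Discard the points with $p_u=0$\;
\emph{Smoothed version:} obtain $z$ from Lemmas~\ref{lem:jaccard} and~\ref{lem:smooth} with $\delta=\eps/8$. \emph{Plain version:} let $z_u=\hat u$\;
Obtain $\calP$ and $N$ from Theorem~\ref{thm:dec}, applied to $z$ with weights $w_{uv}\min(p_u,p_v)$, $\delta=1/4$ and $K=\sqrt{\ln m/\ln\ln m}$\;\label{line:dec}
$t\gets\sqrt{(8/\eps)\ln(4N/\eps)}$\;
Independently draw a uniform part $C\in\calP$, a standard Gaussian vector $g$, and a uniform $r\in(0,1]$\;\label{line:draw}
\textbf{Output:} $S=\{u\in C:\ip{g}{z_u}\ge t\text{ and }p_u\ge r\}$\;
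\end{algorithm}

When several samples are needed, the steps before Line~\ref{line:draw} are run only once.

\section{Analysis}\label{sec:analysis}

\subsection{Setup}

For $p_u>0$, let $\Near(u):=\{v:p_v>0,\ \ip{\hat u}{\hat v}>1-\eps\}$. We prove the following guarantee and then deduce Theorem~\ref{thm:cc}.

\begin{lemma}\label{lem:sample}
For fixed $\eps\in(0,1/2]$, \texttt{Sample} runs in polynomial time, and there is $\alpha\ge1/\mathrm{poly}(m)$ such that the following hold.
\begin{enumerate}
\item[(a)] $\Pr[u\in S]=\alpha p_u$ for every $u\in X$.
\item[(b)] In the smoothed version, $\E[w(\partial S)]\le\alpha\cdot O_\eps(D(m))\sum_{uv}w_{uv}\Delta_{uv}$.

In the plain version, $\E[w(\partial S)]\le\alpha\cdot O_\eps(\beta(m))\sum_{uv}w_{uv}\sqrt{\Delta_{uv}(p_u+p_v)}$.
\item[(c)] For every $u$ with $p_u>0$ and every $a:X\to\R_{\ge0}$,
\[
a(\Near(u))\le\frac{\|a\|_*}{(1-\eps)^2},\qquad
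\E\big[a(S\setminus\Near(u))\ \big|\ u\in S\big]\le\frac\eps2\,\|a\|_*.
\]
\end{enumerate}
\end{lemma}

Write $\beta=\beta(m)$. The choice of $K$ gives $\sqrt{\ln m/K}=\beta$ and $\ln N=O(K\ln\ln m)=O(\beta^2)$. Hence $1\le t=O_\eps(\beta)$.

Let $G(s)$ be the probability that a standard Gaussian exceeds $s$. We use two standard facts: $G(s)e^{s^2/2}$ is decreasing, and $e^{-s^2/2}\le2\sqrt{2\pi}\,s\,G(s)$ for $s\ge1$. Set $\alpha:=G(t)/|\calP|$. Since $t^2=o(\ln m)$, we have $\alpha\ge1/\mathrm{poly}(m)$. Part~(a) is immediate because the $z_u$ are unit vectors.

\subsection{Bounding the Boundary}

Let $S_0=\{u\in C:\ip g{z_u}\ge t\}$, and say that a set \emph{splits} $uv$ if it contains exactly one of $u,v$.

\begin{claim}\label{cl:gauss}
If $u,v$ lie in the same part of $\calP$, then $\Pr[S_0\text{ splits }uv]\le3\alpha t\,\|z_u-z_v\|$.
\end{claim}

\begin{proof}
Let $\theta\le\frac\pi2\|z_u-z_v\|$ be the angle between $z_u$ and $z_v$. Project $g$ to a plane containing both vectors. The projection has length at least $t$ with probability $e^{-t^2/2}$. Given its length, its direction is uniform, and the events $\ip g{z_u}\ge t$ and $\ip g{z_v}\ge t$ correspond to two equal arcs that differ by a rotation through $\theta$. So exactly one event occurs with probability at most $(\theta/\pi)e^{-t^2/2}\le3tG(t)\|z_u-z_v\|$. The part containing $u$ and $v$ is drawn with probability $1/|\calP|$.
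\end{proof}

If $u,v$ lie in different parts, $S_0$ splits them with probability $2\alpha$. Considering the position of $r$ relative to $p_u$ and $p_v$, we get
\[
\Pr[S\text{ splits }uv]=\alpha|p_u-p_v|+\min(p_u,p_v)\Pr[S_0\text{ splits }uv],
\]
where the last term is absent if $u$ or $v$ was discarded. By Claim~\ref{cl:gauss} and the first property of the partition from Line~\ref{line:dec},
\begin{equation}\label{eq:bdry}
\E[w(\partial S)]\le\alpha\sum_{uv}w_{uv}\Delta_{uv}+\alpha\cdot O_\eps(\beta)\sum_{uv}w_{uv}\min(p_u,p_v)\|z_u-z_v\|.
\end{equation}

In the smoothed version, Lemmas~\ref{lem:jaccard} and~\ref{lem:smooth} give $\min(p_u,p_v)\|z_u-z_v\|\le O_\eps(\sqrt{\ln m})\Delta_{uv}$. In the plain version,
\[
\min(p_u,p_v)\|\hat u-\hat v\|\le\min(p_u,p_v)\sqrt{2d_{uv}}\le\sqrt{\Delta_{uv}(p_u+p_v)},
\]
and $\Delta_{uv}\le\sqrt{\Delta_{uv}(p_u+p_v)}$ as well. Substituting into~\eqref{eq:bdry} proves~(b).

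\subsection{Handling Far Points}

Let $M_a=\sum_va_v\hat v\hat v^\top$. The first bound in~(c) follows from
\[
(1-\eps)^2a(\Near(u))\le\hat u^\top M_a\hat u\le\|a\|_*.
\]
The second is where the decomposition is used.

\begin{claim}\label{cl:mass}
Every part $C\in\calP$ has $a(C)\le\frac43N\|a\|_*$.
\end{claim}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the subspace $U$ of the part $C$. For $v\in C$ we have $\dist(\hat v,U)\le1/4+\eps/8\le1/2$, so $\|\Pi\hat v\|^2\ge3/4$. Therefore $\frac34a(C)\le\mathrm{Tr}(\Pi M_a)\le N\|a\|_*$.
\end{proof}

Now let $v\notin\Near(u)$ with $p_v>0$. Then $\|z_u-z_v\|\ge\sqrt{2\eps}-\eps/4\ge\sqrt\eps$, so $\|z_u+z_v\|^2\le4-\eps$. If both vectors pass the threshold, then $\ip g{z_u+z_v}\ge2t$. This has probability at most
\[
G\big(2t/\sqrt{4-\eps}\big)\le G(t)\,e^{-\eps t^2/8}=G(t)\cdot\frac{\eps}{4N}.
\]
Given $u\in S$, the set $S$ lies in the part of $u$, and it contains each such $v$ of that part with probability at most $\eps/(4N)$. By Claim~\ref{cl:mass}, the expected mass of these points is at most $(\eps/3)\|a\|_*$. This completes the proof of Lemma~\ref{lem:sample}.

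\subsection{Finishing Off}\label{sec:finish}

We now prove Theorem~\ref{thm:cc}. Solve~\eqref{eq:sdp}, and let $s_u:=\sum_{v\in V}y_{uv}\ge1$ be the fractional size of the cluster of $u$. All weights are at least $1$, so every pair contributes at least $x_{uv}y_{uv}$ to~\eqref{eq:obj}. Hence
\begin{equation}\label{eq:var}
\sum_{u\in V}\sum_{v\in V}x_{uv}y_{uv}\le2\,\SDP.
\end{equation}
Call $u$ \emph{tight} if $\sum_vx_{uv}y_{uv}\le s_u/100$, and \emph{loose} otherwise. By~\eqref{eq:var},
\begin{equation}\label{eq:loose}
\sum_{u\text{ loose}}s_u\le200\,\SDP.
\end{equation}
So a loose vertex can afford a cluster of size $O(s_u)$ whatever the signs inside it. The tight vertices cannot, but they have a simple structure.

\begin{claim}\label{cl:tight}
If $u$ and $u'$ are tight, then $x_{uu'}<0.1$ or $x_{uu'}>0.9$.
\end{claim}

\begin{proof}
Let $B(u)=\{v:x_{uv}\le0.05\}$. For tight $u$ we have $s_u\le|B(u)|+20\sum_vx_{uv}y_{uv}$, so $|B(u)|\ge0.8s_u$. Suppose that $0.1\le x_{uu'}\le0.9$ and, by symmetry, that $|B(u')|\ge|B(u)|$. Every $v\in B(u')$ has $0.05\le x_{uv}\le0.95$. Thus $\sum_vx_{uv}y_{uv}\ge0.0475\cdot0.8s_u>s_u/100$, a contradiction.
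\end{proof}

The tight vertices therefore fall into classes of $x$-diameter less than $0.1$, and different classes are at distance more than $0.9$. The algorithm has three steps.
\begin{enumerate}
\item Draw $\rho\in(0,1/4)$ uniformly. For each class $A$, let $Q_A$ be the set of vertices within $x$-distance $\rho$ of $A$. These sets are disjoint and have diameter at most $0.6$.
\item Draw independent sets from the smoothed version of \texttt{Sample}, with $\eps=1/2$ and the weights of the $+$edges, until $V$ is covered. Let $\calC$ be the partition that groups the vertices by the first set containing them.
\item Output the sets $Q_A$, together with the parts of $\calC$ after the sets $Q_A$ are removed from them.
\end{enumerate}

\paragraph{The $+$edges.}
If $x_{uv}\ge0.4$, the probability that the first step separates $u$ and $v$ is trivially at most $2.5x_{uv}$. Otherwise $u$ and $v$ cannot lie in different sets $Q_A$. They are then separated only if $\rho$ falls between their distances to the set of tight vertices, which has probability at most $4x_{uv}$.

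In the second step, $u$ and $v$ are separated only if the first sample that meets $\{u,v\}$ splits it. A sample meets $\{u,v\}$ with probability at least $\alpha$, so they are separated with probability at most $\Pr[S\text{ splits }uv]/\alpha$. Since $\Delta_{uv}=2x_{uv}$, Lemma~\ref{lem:sample}(b) bounds the expected cost of the $+$edges by $O(D(n))\,\SDP$.

\paragraph{The $-$edges.}
A $-$edge inside a set $Q_A$ has $y_{uv}\ge0.4$, so these edges cost at most $2.5\,\SDP$. Every other violated $-$edge joins two loose vertices in the same part of $\calC$.

Take $a_v=1/s_v$. The matrix $(y_{uv}/\sqrt{s_us_v})$ is similar to the stochastic matrix $(y_{uv}/s_u)$, so $\|a\|_*=1$. The part $\calC(u)$ containing $u$ is a subset of the first sample containing $u$, and that sample is distributed as $S$ conditioned on $u\in S$. By Lemma~\ref{lem:sample}(c), $\E[a(\calC(u))]\le4+1/4$. Since $s_u/s_v+s_v/s_u\ge2$, the number of pairs of loose vertices in the same part of $\calC$ is at most
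\[
\frac12\sum_{u\text{ loose}}s_u\,a(\calC(u)).
\]
By~\eqref{eq:loose}, its expectation is at most $425\,\SDP$. This proves Theorem~\ref{thm:cc}.\qed

\section{Bounds for Unique Games and Small Sets}\label{sec:apps}

\subsection{Unique Games}

Normalize the edge weights to sum to $1$, and let $X=V\times[q]$. The relaxation asks for an $\ell_2^2$ family $(\bar u_i)_{(u,i)\in X}$ in which the vectors of each vertex are pairwise orthogonal and $\sum_i\|\bar u_i\|^2=1$. It minimizes
\[
\sum_{uv\in E}w_{uv}\cdot\frac12\sum_{i\in[q]}\|\bar u_i-\bar v_{\sigma_{uv}(i)}\|^2.
\]
A labeling gives a solution with scalars in $\{0,1\}$, so $\SDP\le\xi$.

\begin{proof}[Proof of Theorem~\ref{thm:ug}]
For each edge $uv$ and label $i$, put weight $w_{uv}$ on the pair formed by $(u,i)$ and $(v,\sigma_{uv}(i))$. Draw independent sets from \texttt{Sample} with $\eps=1/2$. Let $S_u=\{i:(u,i)\in S\}$. Each vertex $u$ takes its label from the first sample with $|S_u|=1$.

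Let $a$ be the indicator of $\{u\}\times[q]$. The vectors of $u$ are orthogonal, so $\|a\|_*=1$ and none of them is near another. By Lemma~\ref{lem:sample}(c), given $i\in S_u$, another label lies in $S_u$ with probability at most $1/4$. Summing over $i$ and using part~(a), we get $\Pr[|S_u|=1]\ge3\alpha/4$.

For an edge $uv$, consider the first sample with $|S_u|=1$ or $|S_v|=1$. If $S_v=\sigma_{uv}(S_u)$, both endpoints are labeled by this sample and the edge is satisfied. So the edge is violated with probability at most
\[
\frac{4}{3\alpha}\Pr[S_v\ne\sigma_{uv}(S_u)]\le\frac4{3\alpha}\sum_i\Pr\big[S\text{ splits }(u,i),(v,\sigma_{uv}(i))\big].
\]
The expected violated weight is therefore at most $\frac4{3\alpha}\E[w(\partial S)]$. In the smoothed version this is $O(D(nq))\,\SDP$. In the plain version, two applications of the Cauchy-Schwarz inequality bound the sum in Lemma~\ref{lem:sample}(b) by
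\[
\sum_{uv\in E}w_{uv}\Big(2\sum_i\|\bar u_i-\bar v_{\sigma_{uv}(i)}\|^2\Big)^{1/2}\le2\sqrt{\SDP}.
\]
We run both versions and keep the better labeling.
\end{proof}

\subsection{Small-Set Expansion and Balanced Partitioning}

Both relaxations minimize $\sum_{uv}w_{uv}\Delta_{uv}$ over $\ell_2^2$ families $(\bar u)_{u\in V}$ with
\begin{equation}\label{eq:spread}
\sum_{v\in V}\ip{\bar u}{\bar v}\le k\,p_u\qquad\text{for all }u\in V.
\end{equation}
For \sse{} we require $\sum_up_u=1$. A set $S^*$ with $|S^*|\le k$ gives the solution $\bar u=1/\sqrt{|S^*|}$ on $S^*$ and $\bar u=0$ elsewhere, whose value is the expansion of $S^*$. For partitioning we require $p_u=1$ for all $u$. A feasible partition gives a solution whose value is twice its cut weight.

\begin{proof}[Proof of Theorem~\ref{thm:sse}]
We use the smoothed version of \texttt{Sample} with parameter $\eps'=\eps/7$. The Gram matrix $\Gamma$ of the vectors $\hat u$ is entrywise nonnegative. By~\eqref{eq:spread}, the positive vector $b=(\sqrt{p_u})_u$ satisfies $\Gamma b\le kb$ entrywise. Hence the largest eigenvalue of $\Gamma$ is at most $k$, that is, $\|\mathbf 1\|_*\le k$.

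Call a sample \emph{small} if $|S|\le(1+\eps)k$. We have $(1-\eps')^{-2}+\eps'\le1+7\eps'$, so Lemma~\ref{lem:sample}(c) and Markov's inequality give
\begin{equation}\label{eq:small}
\Pr[u\in S\text{ and }S\text{ is small}]\ge\alpha p_u/2.
\end{equation}
By part~(b), $\E[w(\partial S)]\le\alpha\Lambda$ with $\Lambda=O_\eps(D(n))\,\SDP$.

For \sse, let $Z=|S|\cdot\mathbf1[S\text{ is small}]-w(\partial S)/(4\Lambda)$. (If $\Lambda=0$, then $w(\partial S)=0$ almost surely and we omit the last term.) By~\eqref{eq:small}, $\E Z\ge\alpha/4$. Since $Z\le n$, we have $Z>0$ with probability at least $\alpha/(4n)$. A sample with $Z>0$ is nonempty and small and has expansion at most $4\Lambda$. Polynomially many samples contain such a set with high probability.

For partitioning, we group the vertices by the first small sample that contains them. By~\eqref{eq:small}, an edge $uv$ is cut with probability at most $(2/\alpha)\Pr[S\text{ splits }uv]$. The expected cost is at most $2\Lambda$.
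\end{proof}

\begin{remark}\label{rem:spread}
The form of~\eqref{eq:spread} matters. The spreading constraints used in~\cite{KNS09,BFK11} only limit the number of vectors within a constant distance of $\bar u$. For $k=n^{1-c}$ with a small constant $c$, they can be met in $O(\log n)$ dimensions, and then Theorem~\ref{thm:dec} is of no help. Constraint~\eqref{eq:spread}, which~\cite{BFK11} mention as an alternative, forces the vectors to span at least $n/k$ dimensions when none of them is zero.
\end{remark}

\section{Details of the Decomposition}\label{sec:dec}

In this section we prove Theorem~\ref{thm:dec}. We merge points with equal vectors, so that $\ell_{uv}:=\|z_u-z_v\|>0$ for $u\ne v$. The parts are removed one at a time. Let $R$ be the set of remaining points. From now on all sums are over points and pairs of $R$. Define
\[
\pi(u):=\sum_vw_{uv}\ell_{uv},\qquad c_{uv}:=w_{uv}/\ell_{uv}.
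\]
A point with $\pi(u)=0$ is removed as a singleton at no cost, so we assume that $\pi>0$.

\begin{lemma}\label{lem:one}
One can find in polynomial time a nonempty $C\subseteq R$ and a subspace $U$ of dimension $(\ln m)^{O(K/\delta^2)}$ such that $\dist(z_u,U)\le\delta$ for all $u\in C$, and
\[
w(C,R\setminus C)\le2\Big(\sqrt{2\ln m/K}+1/\delta\Big)\,\pi(C).
\]
\end{lemma}

The theorem follows from this lemma. Indeed, $\pi(C)$ is at most twice the sum of $w_{uv}\ell_{uv}$ over the pairs that disappear with $C$, and each pair disappears once.

\subsection{The Potential}

For a nonzero $\psi:R\to\R_{\ge0}$, let $\nu_\psi(u)=\pi(u)\psi(u)^2$, and define
\[
\calE(\psi):=\sum_{uv}c_{uv}(\psi(u)-\psi(v))^2,\qquad
H(\psi):=\sum_u\nu_\psi(u)\ln\frac{\nu_\psi(R)}{\nu_\psi(u)},
\]
\[
\Phi(\psi):=\frac{\calE(\psi)+H(\psi)/K}{\nu_\psi(R)}.
\]
The potential $\Phi$ is nonnegative and does not change when $\psi$ is scaled. We start from $\psi\equiv1$, for which $\Phi\le(\ln m)/K$, and we only ever decrease $\Phi$.

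Fix the current $\psi$, scaled so that $\nu:=\nu_\psi$ is a probability measure. Norms and expectations of functions now refer to $\nu$ on its support. Let
\[
\calD(f):=\sum_{uv}c_{uv}\psi(u)\psi(v)(f(u)-f(v))^2,\qquad
\Ent(h):=\E\Big[h\ln\frac{h}{\E h}\Big]\ge0\quad(h\ge0).
\]
The next claim says that a function that violates the log-Sobolev inequality for $\calD$ can be used to decrease the potential.

\begin{claim}\label{cl:descent}
Suppose that $0\le f\le m^2$, $\E f^2=1$, $\Ent(f^2)\ge1$, and $\calD(f)\le\Ent(f^2)/(2K)$. Let $\theta=1/(4m^4)$, $\varphi_1=\sqrt\theta f$, and $\varphi_2=\sqrt{1-\theta f^2}$. Then
\[
\min\{\Phi(\psi\varphi_1),\Phi(\psi\varphi_2)\}\le\Phi(\psi)-\theta/(3K).
\]
\end{claim}

\begin{proof}
Since $\varphi_1^2+\varphi_2^2=1$, expanding the squares and the logarithms gives
\begin{align}
\calE(\psi\varphi_1)+\calE(\psi\varphi_2)&=\calE(\psi)+\calD(\varphi_1)+\calD(\varphi_2),\label{eq:ims}\\
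H(\psi\varphi_1)+H(\psi\varphi_2)&=H(\psi)-\Ent(\varphi_1^2)-\Ent(\varphi_2^2).\nonumber
\end{align}
We have $\calD(\varphi_1)=\theta\calD(f)$ and $\Ent(\varphi_1^2)=\theta\,\Ent(f^2)$. On $[0,m^2]$, the squared derivative of $s\mapsto\sqrt{1-\theta s^2}$ is $\theta^2s^2/(1-\theta s^2)\le\theta/3$. Hence $\calD(\varphi_2)\le\theta\calD(f)/3$. The measures $\nu_{\psi\varphi_1}$ and $\nu_{\psi\varphi_2}$ have total masses $\theta$ and $1-\theta$. Therefore
\[
\theta\,\Phi(\psi\varphi_1)+(1-\theta)\Phi(\psi\varphi_2)
\le\Phi(\psi)+\theta\Big(\frac43\calD(f)-\frac{\Ent(f^2)}K\Big)
\le\Phi(\psi)-\frac\theta{3K}.\qedhere
\]
\end{proof}

\subsection{Searching with the Heat Flow}

Define the operator $A$ on $L^2(\nu)$ by
\[
(Af)(u)=\frac1{\nu(u)}\sum_vc_{uv}\psi(u)\psi(v)(f(u)-f(v)).
\]
It is self-adjoint, $\ip f{Af}=\calD(f)$, and $e^{-tA}$ is a Markov operator that preserves $\nu$. Let $\phi_i$ be an orthonormal basis of eigenfunctions, with eigenvalues $\lambda_i\ge0$. The heat kernel from $u$ is
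\[
h^u_t:=e^{-tA}\big(\mathbf1_u/\nu(u)\big)=\sum_ie^{-\lambda_it}\phi_i(u)\phi_i.
\]
It satisfies $0\le h_t^u\le1/\nu(u)$ and $\E h^u_t=1$.

Call $u$ \emph{large} if $\nu(u)\ge m^{-2}$. Let $J=\lceil\log_2(2\ln m)\rceil$ and $T=JK$.

\begin{claim}\label{cl:heat}
Either $\|h_T^u\|^2\le e$ for every large $u$, or one of the functions $h^u_{jK}/\|h^u_{jK}\|$, with $u$ large and $1\le j\le J$, satisfies the hypotheses of Claim~\ref{cl:descent}.
\end{claim}

\begin{proof}
Fix a large $u$ and let $\gamma(t)=\ln\|h^u_t\|^2=\ln\sum_ie^{-2\lambda_it}\phi_i(u)^2$. This function is convex, $\gamma(0)\le2\ln m$, and
\[
\gamma'(t)=-2\calD(h_t^u)/\|h^u_t\|^2.
\]
If $\gamma(jK)<\max\{1,\gamma((j-1)K)/2\}$ for all $1\le j\le J$, then induction gives $\gamma(T)\le1$.

Otherwise, some $t=jK$ has $\gamma(t)\ge1$ and $\gamma(t-K)\le2\gamma(t)$. Let $f=h_t^u/\|h_t^u\|$. Since $\|h^u_t\|\ge1$, we have $0\le f\le m^2$. By convexity,
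\[
2\calD(f)=-\gamma'(t)\le\frac{\gamma(t-K)-\gamma(t)}K\le\frac{\gamma(t)}K.
\]
Jensen's inequality for the probability measure $f^2\nu$ gives
\[
\Ent(f^2)=-2\,\E\big[f^2\ln(1/f)\big]\ge-2\ln\E f=\gamma(t).
\]
So $\Ent(f^2)\ge1$ and $\calD(f)\le\Ent(f^2)/(2K)$.
\end{proof}

We apply Claim~\ref{cl:descent} as long as the second alternative of Claim~\ref{cl:heat} holds. This happens at most $12m^4\ln m$ times. Each step gains an inverse polynomial amount, so $\psi$ can be rounded to polynomially many bits between steps. At the end we have $\psi$ with
\begin{equation}\label{eq:final}
\calE(\psi)\le\frac{\ln m}K,\qquad\sum_ie^{-2\lambda_iT}\phi_i(u)^2\le e\quad\text{for every large }u.
\end{equation}

\subsection{Finding the Subspace}

\begin{claim}\label{cl:subspace}
Given~\eqref{eq:final}, one can find a subspace $U$ of dimension $(\ln m)^{O(K/\delta^2)}$ such that $\nu\{u:\dist(z_u,U)\le\delta/2\}\ge1/2$.
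\end{claim}

\begin{proof}
On the support of $\nu$, expand $z_u=\sum_i\phi_i(u)b_i$ with vector coefficients $b_i$. Then $\sum_i\|b_i\|^2=\E\|z_u\|^2\le1$. Applying $\calD$ to each coordinate of $z$ and summing,
\[
\sum_i\lambda_i\|b_i\|^2=\sum_{uv}w_{uv}\ell_{uv}\psi(u)\psi(v)\le\frac12\sum_u\pi(u)\psi(u)^2=\frac12.
\]
Let $\tau=32/\delta^2$, $I=\{i:\lambda_i\le\tau\}$, and $z'_u=\sum_{i\in I}\phi_i(u)b_i$. Then $\E\|z_u-z'_u\|^2\le1/(2\tau)$. By~\eqref{eq:final}, every large $u$ has $\sum_{i\in I}\phi_i(u)^2\le M$, where $M:=e^{1+2\tau T}$.

Let $Z$ be the matrix with rows $\sqrt{\nu(u)}\,z'_u$ for large $u$. It is the product of the matrix $(\sqrt{\nu(u)}\phi_i(u))_{u\text{ large},\,i\in I}$ and the matrix with rows $b_i$, $i\in I$. These have Frobenius norms at most $\sqrt M$ and $1$. So the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $Z$ sum to at most $\sqrt M$.

Let $N=\lceil64M/\delta^2\rceil$, and let $U$ be spanned by the first $N$ right singular vectors of $Z$, or by all of them if there are fewer. Then
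\[
\sum_{u\text{ large}}\nu(u)\,\dist(z'_u,U)^2=\sum_{j>N}\sigma_j^2\le\sigma_{N+1}\sqrt M\le\frac MN,
\]
and hence
\[
\sum_{u\text{ large}}\nu(u)\,\dist(z_u,U)^2\le\frac1\tau+\frac{2M}N\le\frac{\delta^2}{16}.
\]
By Markov's inequality, the large points at distance more than $\delta/2$ from $U$ have mass at most $1/4$. The points that are not large have mass at most $1/m\le1/4$. Finally, $T=O(K\ln\ln m)$, so $N=(\ln m)^{O(K/\delta^2)}$.
\end{proof}

\subsection{Cutting Out a Part}

We finish the proof of Lemma~\ref{lem:one} with a sweep, as in Cheeger's inequality. Let
\[
\chi(u)=\min\{1,\max\{0,\,2-2\dist(z_u,U)/\delta\}\},\qquad F=\psi^2\chi.
\]
Then $\chi(u)=1$ within distance $\delta/2$ of $U$, $\chi(u)=0$ beyond distance $\delta$, and $|\chi(u)-\chi(v)|\le2\ell_{uv}/\delta$. By Claim~\ref{cl:subspace}, $\sum_u\pi(u)F(u)\ge1/2$. By the Cauchy-Schwarz inequality and~\eqref{eq:final},
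\begin{align*}
\sum_{uv}w_{uv}|F(u)-F(v)|
&\le\sum_{uv}w_{uv}|\psi(u)^2-\psi(v)^2|+\frac2\delta\sum_{uv}w_{uv}\ell_{uv}\min\{\psi(u)^2,\psi(v)^2\}\\
&\le\calE(\psi)^{1/2}\Big(\sum_{uv}w_{uv}\ell_{uv}(\psi(u)+\psi(v))^2\Big)^{1/2}+\frac1\delta\\
&\le\sqrt{2\ln m/K}+1/\delta.
\end{align*}
For $s\ge0$, let $C_s=\{u:F(u)>s\}$. Then
\[
\int_0^\infty\pi(C_s)\,ds=\sum_u\pi(u)F(u),\qquad
\int_0^\infty w(C_s,R\setminus C_s)\,ds=\sum_{uv}w_{uv}|F(u)-F(v)|.
\]
So some nonempty $C_s$ satisfies the inequality in Lemma~\ref{lem:one}, and we find it by trying all level sets. Its points have $\chi>0$, so they are within distance $\delta$ of $U$.\qed

\section{Details of Smoothing}\label{sec:smooth}

In this section we prove Lemma~\ref{lem:smooth}. Let $\lambda=4\sqrt{2\ln m}/\delta$, and let $g$ be a standard Gaussian vector. For $u\in X$, define
\[
h_u(g):=\max_{v\in X}\big(\ip g{\hat v}-\lambda d_{uv}\big),\qquad F_u:=\E[h_u(g)\,g].
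\]
The triangle inequality for $d$ gives $|h_u(g)-h_v(g)|\le\lambda d_{uv}$ for every $g$. So for every unit vector $b$ we have $\ip b{F_u-F_v}\le\lambda d_{uv}\,\E|\ip bg|\le\lambda d_{uv}$. That is,
\begin{equation}\label{eq:lip}
\|F_u-F_v\|\le\lambda d_{uv}.
\end{equation}

The function $h_u$ is a maximum of finitely many affine functions of $g$. Almost everywhere its gradient is $\hat v$, where $v=v(u,g)$ attains the maximum. Gaussian integration by parts therefore gives $F_u=\E[\hat v]$. Comparing the maximizer $v$ with the choice $u$, we get
\[
\frac\lambda2\|\hat v-\hat u\|^2\le\lambda d_{uv}\le\ip g{\hat v-\hat u}\le Y_u(g)\,\|\hat v-\hat u\|,
\]
where $Y_u(g)$ is the maximum of $0$ and of the variables $\ip g{\hat s-\hat u}/\|\hat s-\hat u\|$ over all $s$ with $\hat s\ne\hat u$. This is a maximum of at most $m$ centered Gaussians of variance at most $1$, so $\E Y_u\le\sqrt{2\ln m}$. Hence
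\begin{equation}\label{eq:close}
\|F_u-\hat u\|\le\E\|\hat v-\hat u\|\le\frac{2\sqrt{2\ln m}}\lambda=\frac\delta2.
\end{equation}

The constraints~\eqref{eq:lip} and~\eqref{eq:close} are convex in $(F_u)_{u\in X}$, and we have shown that they are feasible. So we can find a solution in polynomial time. Let $z_u=F_u/\|F_u\|$. By~\eqref{eq:close}, $\|z_u-F_u\|\le\delta/2$, so $\|z_u-\hat u\|\le\delta$. Also $\|F_u\|\ge1/2$, and normalization is $2$-Lipschitz on vectors of norm at least $1/2$. Thus $\|z_u-z_v\|\le2\lambda d_{uv}$.\qed

\end{document}
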